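\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Qo}{\overline{Q}}
\newcommand{\Qu}{\underline{Q}}
\newcommand{\Vo}{\overline{V}}
\newcommand{\Vu}{\underline{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\SubOpt}{SubOpt}
\DeclareMathOperator{\Regret}{Regret}

\title{No Doubling Rounds Needed: A Short Proof for Single-Policy Parallel Exploration in Reward-Free Reinforcement Learning}
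\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel agents can explore a linear Markov decision process (MDP) efficiently even when they all follow the same policy. Cisneros-Velarde, Lyu, Koyejo and Kolar established this for reward-free reinforcement learning (RL). We give a short, self-contained proof of their theorem whose only probabilistic tools are Hoeffding's lemma and Markov's inequality. Instead of counting the episodes in which the covariance matrix grows quickly, we weight every episode by a ratio of determinants. The resulting bound is smaller by a factor of the horizon $H$. For $P$ agents in dimension $d$, its additive overhead disappears once the number of episodes satisfies $K\ge dH\log(1+KP/d)$. We analyze the update rule that the original proof uses. The printed pseudocode has an additional cap on the bonus, and we show that the theorem fails with that cap.
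\end{abstract}

\section{Introduction}

A common way to accelerate RL is to let $P$ agents collect trajectories at the same time, while a server pools the data after each of $K$ episodes. In the simplest design, the server sends the same policy to every agent. \citet{source} analyzed this design for reward-free exploration in linear MDPs. Their main result (their Theorem~4.1) bounds the planning error of the RF-POLSVI algorithm by a \emph{base term} of order $1/\sqrt{KP}$ plus an \emph{overhead term} of order $1/K$.

Their proof extends the sequential analyses of \citet{jin-linear} and \citet{wang-rf}. The regression error is controlled by a self-normalized martingale inequality and a covering-number lemma. Planning is linked to exploration through auxiliary MDPs whose rewards are bonuses. The bonuses are then summed using the Azuma--Hoeffding inequality, the elliptical potential lemma, and a separate count of \emph{doubling rounds}, the episodes in which a covariance matrix more than doubles in some direction. This leads to our question: \emph{how much of this machinery does the theorem need?}

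Three elementary lemmas and one further induction turn out to be enough. The planning error is at most three times the exploration value of \emph{every} episode, so we are free to average over episodes with any weights, even weights chosen in hindsight. We weight each episode by the reciprocal of the growth that it causes in the determinants of the covariance matrices. A telescoping product bounds the weighted sum, and the inequality of arithmetic and geometric means (AM--GM) shows that the total weight is large.

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:online} illustrates the weights on the online problem, and Section~\ref{sec:rf} states the reward-free results. The complete proof of the main theorem consists of Appendices~\ref{app:tools} and~\ref{app:main}.

\paragraph{Contributions}
\begin{itemize}
\item We prove the main theorem of \citet{source}, with explicit constants and without importing any result from the RL or bandit literature. The step that we believe to be new is Lemma~\ref{lem:growth}. It does the work of the Azuma--Hoeffding step, the elliptical potential lemma and the count of doubling rounds at once, with no case distinction.
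\item The proof gives a sharper bound, in which the speedup persists up to a number of agents exponential in $K/(dH)$. The companion theorems on online regret and on zero-sum Markov games (MGs) follow in a few lines each.
\item We point out a mismatch between the printed pseudocode of RF-POLSVI and the rule analyzed in its proof. A three-state example shows that the theorem has to be read with the latter.
\end{itemize}

\subsection{Related Works}

The ideas that we borrow come from three lines of work.

\textbf{Reward-free RL.} The problem was formulated by \citet{jin-rf}. RF-POLSVI is a parallel form of the algorithm of \citet{wang-rf}, and its version for games builds on \citet{qiu}. Bounding the planning error directly by a truncated exploration value is an idea from the tabular work of \citet{kaufmann}. For linear models, \citet{chen} save a factor $H^2$ in sample complexity by not dividing the exploration reward by $H$, and \citet{kong} explore with an enlarged bonus and no reward. Our comparison~\eqref{eq:compare} is an argument of this kind, so the saving in $H$ is not a new phenomenon. More elaborate sequential algorithms have a better dependence on $d$ \citep{wagenmaker,hu}.

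\textbf{Batched and Deployment Efficient Learning.} Doubling rounds come from the bandit analysis of \citet{chan}. \citet{han} control batched bandits through the traces of normalized batch covariances. For linear MDPs, \citet{wang-batch} prove a batched regret bound whose additive term is smaller than the one in Theorem~\ref{thm:online}. They also obtain a multiplicative factor like the one in~\eqref{eq:main} when the learner chooses its switching times adaptively. Closest to our bound is the work of \citet{huang}, who explore layer by layer in $\cO(dH)$ large batches and obtain a similar trade-off between the number and the size of the batches. Their batched potential lemma counts the batches with a large trace. Fewer batches suffice for algorithms that deploy mixtures of policies or different policies for different agents \citep{huang,qiao,barnea}.

\textbf{Confidence Bounds.} The union bound over a parametric family of value functions is due to \citet{jin-linear}, and we keep it. It is usually combined with the self-normalized inequality of \citet{abbasi}. We avoid that inequality by adding a test vector to the parameters being discretized, in the spirit of the least-squares analysis of \citet{russo}.

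\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean norm, $\norm{v}_A^2=v^\top Av$, and $\Pi$ for clipping to $[0,H]$. Inequalities between functions hold pointwise. For $\delta\in(0,1)$, set
\[
N=KP,\qquad R=dHN,\qquad \iota=\log(R/\delta),\qquad L=\log(1+N/d).
\]
As in \citet{source}, $d,H\ge2$. Hence $R\ge4N$ and $\iota\ge\max\{1,L\}$.

\section{Preliminaries}\label{sec:prelim}

\textbf{Markov Decision Processes.} We consider an episodic MDP with state space $\cS$, finite action set $\cA$, horizon $H$, initial state $s_0$, transition kernels $\mathcal P_h$ and rewards $r_h:\cS\times\cA\to[0,1]$. For $z=(x,a)$, let $\Pe_hV(z)=\int V\,d\mathcal P_h(\cdot\mid z)$. The value functions of a policy $\pi$ satisfy $Q_h^\pi=r_h+\Pe_hV_{h+1}^\pi$. The optimal ones satisfy $Q_h^*=r_h+\Pe_hV^*_{h+1}$ and $V_h^*=\max_aQ_h^*(\cdot,a)$. All value functions, true or estimated, vanish at step $H+1$.

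\textbf{Linear MDP.} There is a known feature map $\phi:\cS\times\cA\to\R^d$ with $\norm{\phi}\le1$ such that $\mathcal P_h(\cdot\mid z)=\phi(z)^\top\mu_h(\cdot)$. Here $\mu_h$ is an unknown $\R^d$-valued measure of total variation at most $\sqrt d$. Thus every $V:\cS\to[0,H]$ satisfies
\begin{equation}\label{eq:linear}
\Pe_hV=\phi^\top\tilde w,\qquad\text{where }\tilde w=\textstyle\int V\,d\mu_h\text{ and }\norm{\tilde w}\le H\sqrt d.
\end{equation}
A reward is \emph{linear} if $r_h=\phi^\top\theta_h$ with $\norm{\theta_h}\le\sqrt d$.

\textbf{Parallelism.} In episode $k\in[K]$ the server computes a policy $\pi^k$ from the earlier episodes, and the $P$ agents run it independently from $s_0$. Agent $p$ visits $z_h^{k,p}=(x_h^{k,p},a_h^{k,p})$ at step $h$, and we put $\phi_h^{k,p}=\phi(z_h^{k,p})$. For $k\in[K+1]$, the covariance matrix (with regularization $\lambda=1$), the bonus and the ridge regression of a function $V$ are
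\begin{gather*}
\Lambda_h^k=I+\sum_{\tau<k}\sum_{p\in[P]}\phi_h^{\tau,p}(\phi_h^{\tau,p})^\top,\qquad
u_h^k=\beta\norm{\phi}_{(\Lambda_h^k)^{-1}},\\
w_h^k[V]=(\Lambda_h^k)^{-1}\sum_{\tau<k}\sum_{p\in[P]}\phi_h^{\tau,p}\,V(x_{h+1}^{\tau,p}).
\end{gather*}
The matrices increase with $k$, so the bonuses are nonincreasing in $k$.

\textbf{Performance Metrics.} The online and reward-free criteria are
\[
\Regret(K,P)=P\sum_{k=1}^K(V_1^*-V_1^{\pi^k})(s_0),\qquad \SubOpt(\pi;r)=(V_1^*-V_1^\pi)(s_0).
\]

\textbf{Linear MG.} A linear zero-sum MG is a linear MDP with action set $\cA\times\cB$, in which a maximizing player picks the first coordinate and a minimizing player picks the second. A pair of policies is measured by
$\SubOpt(\pi,\nu;r)=\sup_{\pi',\nu'}(V_1^{\pi',\nu}-V_1^{\pi,\nu'})(s_0)$.

\section{Warm Up: Weighting the Episodes in Online RL}\label{sec:online}

The online algorithm POLSVI of \citet{source} observes a linear reward. In episode $k$ it computes, for $h=H,\dots,1$,
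\begin{equation}\label{eq:polsvi}
Q_h^k=\min\bigl\{\phi^\top(w_h^k[V_{h+1}^k]+\hat\theta_h^k)+u_h^k,\;H\bigr\},\qquad V_h^k=\max_aQ_h^k(\cdot,a),
\end{equation}
where $\hat\theta_h^k=(\Lambda_h^k)^{-1}\sum_{\tau<k}\sum_p\phi_h^{\tau,p}r_h(z_h^{\tau,p})$. The policy $\pi^k$ is greedy for $Q^k$.

\begin{theorem}[Regret of POLSVI; Theorem 3.1 of \citealp{source}]\label{thm:online}
Let $\beta=8dH\sqrt\iota$. With probability at least $1-2\delta$,
\[
\Regret(K,P)\le21\sqrt{KPd^3H^4\iota^2}+12\sqrt{d^4H^4\iota}\,P\log(1+KP/d).
\]
\end{theorem}

\textbf{The Weights.} All of our proofs use the quantities
\begin{equation}\label{eq:weights}
m_h^k=\E_{\pi^k}\bigl[\norm{\phi(z_h)}^2_{(\Lambda_h^k)^{-1}}\bigr]\in[0,1],\qquad
\rho_h^k=\frac{\det\Lambda_h^k}{\det\Lambda_h^{k+1}}\in(0,1].
\end{equation}
The expectation is over a fresh trajectory, with $\pi^k$ and $\Lambda_h^k$ held fixed. The sum $\sum_km_h^k$ need not be of order $1/P$, since its first term does not decay with $P$. Lemma~\ref{lem:growth} shows that the weighted sum $\sum_k\rho_h^km_h^k$ is of that order.

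\textbf{Where the Overhead Comes From.} Regret charges all episodes equally, so the weights must be removed at the end. The second term of Theorem~\ref{thm:online} is the cost of removing them. In the reward-free problem we can keep them.

\section{Reward-Free Exploration without Doubling Rounds}\label{sec:rf}

\subsection{Markov Decision Process}

Algorithm~\ref{alg:rf} restates RF-POLSVI. We treat planning as pass number $K+1$, so that one lemma covers both phases.

\begin{algorithm}[ht]
\caption{RF-POLSVI \citep{source}, both phases}\label{alg:rf}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K+1$}
\FOR{$h=H,\dots,1$}
\STATE $r_h^k\gets\min\{u_h^k/H,1\}$ if $k\le K$ (exploration), and $r_h^k\gets r_h$ if $k=K+1$ (planning)
\STATE $Q_h^k\gets\min\{\phi^\top w_h^k[V_{h+1}^k]+r_h^k+u_h^k,\;H\}$
\STATE $V_h^k\gets\max_aQ_h^k(\cdot,a)$, and $\pi_h^k\gets$ a greedy policy for $Q_h^k$
\ENDFOR
\STATE If $k\le K$, all $P$ agents run $\pi^k$
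\ENDFOR
\STATE \textbf{Return} $\pi=\pi^{K+1}$
\end{algorithmic}
\end{algorithm}

\textbf{The Bonus in Line 4.} The pseudocode of \citet{source}, like that of \citet{wang-rf}, has $\min\{u_h^k,H\}$ in place of $u_h^k$ in line~4. The proof in \citet{source} uses line~4 as written here: see the last equality in each of the two optimism inductions of their Appendix~E. The two rules agree unless $u_h^k>H$ and the other two summands have a negative sum. That case can occur, and Appendix~\ref{app:cap} shows that it makes the theorem false for the capped rule. We therefore state the theorem for the rule that the original proof analyzes.

\begin{theorem}[Suboptimality of RF-POLSVI]\label{thm:main}
Let $\beta\ge8dH\sqrt\iota$, and fix any reward $r$ with values in $[0,1]$. With probability at least $1-2\delta$,
\begin{equation}\label{eq:main}
\SubOpt(\pi;r)\le11\beta H\sqrt{\frac{d\iota}{KP}}\,\Bigl(1+\frac{KP}{d}\Bigr)^{dH/(2K)}.
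\end{equation}
On the same event, \eqref{eq:main} holds simultaneously for all linear rewards. In particular, for $\beta=8dH\sqrt\iota$,
\begin{equation}\label{eq:additive}
\SubOpt(\pi;r)\le146\sqrt{\frac{d^3H^4\iota^2}{KP}}+\frac{dH^2}{K}\log\Bigl(1+\frac{KP}{d}\Bigr),
\end{equation}
and the second term can be dropped if $K\ge dH\log(1+KP/d)$.
\end{theorem}

\textbf{Comparison to \citet{source}.} Their Theorem~4.1 states that there is an absolute constant $c_\beta$ such that, for $\beta=c_\beta dH\sqrt\iota$ and with probability at least $1-3\delta$,
\begin{equation}\label{eq:original}
\SubOpt(\pi;r)\le\cO\biggl(\sqrt{\frac{d^3H^6\iota^2}{KP}}\biggr)+\cO\biggl(\frac{\sqrt{d^4H^6\iota}}{K}\log\Bigl(1+\frac{KP}{d}\Bigr)\biggr).
\end{equation}
Inequality~\eqref{eq:additive} implies this term by term, with $c_\beta=8$, for all values of the parameters.

\textbf{Range of the Speedup.} The same paper gives the lower bound $KP=\Omega(d^2H^2/\epsilon^2)$ for accuracy $\epsilon$, which we do not reprove, and matches its dependence on $K$ and $P$ when $P=\cO(K)$. By Theorem~\ref{thm:main}, that dependence is matched up to logarithmic factors whenever $K\ge dH\log(1+KP/d)$.

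\subsection{Zero-Sum Markov Games}

The algorithm RFMG-POLSVI explores by running Algorithm~\ref{alg:rf} on joint actions. With the bonus again uncapped, it plans by computing
\[
\Qo_h=\Pi\bigl[\phi^\top w_h^{K+1}[\Vo_{h+1}]+r_h+u_h^{K+1}\bigr],\qquad
\Qu_h=\Pi\bigl[\phi^\top w_h^{K+1}[\Vu_{h+1}]+r_h-u_h^{K+1}\bigr].
\]
Here $\Vo_h(x)=\val\Qo_h(x,\cdot,\cdot)$ and $\Vu_h(x)=\val\Qu_h(x,\cdot,\cdot)$, where $\val$ is the value of a matrix game. The output $\pi_h(x)$ is a maximin strategy for $\Qo_h(x,\cdot,\cdot)$, and $\nu_h(x)$ is a minimax strategy for $\Qu_h(x,\cdot,\cdot)$. The next result implies Theorem~4.2 of \citet{source}.

\begin{theorem}[Suboptimality of RFMG-POLSVI]\label{thm:game}
Theorem~\ref{thm:main} holds for $\SubOpt(\pi,\nu;r)$, with the right-hand sides of~\eqref{eq:main} and~\eqref{eq:additive} doubled.
\end{theorem}

\section{Conclusion}

The guarantee for single-policy parallel exploration rests on two facts. Every exploration value dominates the final planning error, and large exploration values force the covariance determinants to grow. Weighting the episodes joins these facts directly and removes the additive overhead once $K\ge dHL$.

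Our proof still takes a union bound over the $d^2$ parameters of the bonus, which is why $\beta$ is proportional to $d$. Is there an equally short analysis of a single-policy parallel algorithm whose sample complexity is quadratic in $d$?

\appendix

\section{Further Explanation of the Cap on the Bonus}\label{app:cap}

This appendix justifies our reading of the algorithm. No later proof depends on it.

\begin{proposition}[Failure of the capped rule]
Fix $c_\beta>0$ and $\delta\in(0,1/3)$, and let $\beta=c_\beta dH\sqrt\iota$. Replace $u_h^k$ by $\min\{u_h^k,H\}$ in line~4 of Algorithm~\ref{alg:rf}, and break ties toward the lowest action. For every large integer $n$, there is a linear MDP with $d=9n^2$, $H=2$ and a linear reward for which $P=1$ and $K=n^7$ give $\SubOpt(\pi;r)=2$ surely. The right-hand side of~\eqref{eq:original} is then $\cO(n^{-1/2}\log n)$.
\end{proposition}

\begin{proof}
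Let $\cS=\{s_0,y_0,y_1\}$, $\cA=[n^2]$ and $\psi=(e_2-e_1)/2$, where the $e_j$ are the standard basis vectors. Put $\phi(s_0,1)=e_1/n$, $\phi(y_0,a)=e_{2+a}$, and $\phi=\psi$ at all other pairs. Put
\[
\mu_h(s_0)=0,\qquad\mu_h(y_0)=n(e_1+e_2),\qquad\mu_h(y_1)=2e_2+\textstyle\sum_ae_{2+a},\qquad\theta_h=2e_2.
\]
The total variation of $\mu_h$ is $\sqrt2\,n+\sqrt{4+n^2}\le\sqrt d$ for $n\ge2$. The pair $(s_0,1)$ leads to $y_0$, and every other pair leads to $y_1$. An episode earns $0$ if its first action is $1$, and earns $2$ otherwise.

Suppose that the first $t$ episodes began with action $1$, where $0\le t\le K$. We show that pass $t+1$ also selects it, which proves the claim by induction. Some action at $y_0$ has been tried at most $n^5$ times, so
\[
v:=V_2^{t+1}(y_0)\ge\min\bigl\{2,\beta/\sqrt{1+n^5}\bigr\}.
\]
Since $\beta\ge18c_\beta n^2$, we have $nv>12$ for large $n$, uniformly in $t$. At step~1,
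\[
w:=w_1^{t+1}[V_2^{t+1}]=\frac{ntv}{n^2+t}\,e_1,\qquad u_1^{t+1}(s_0,1)=\frac{\beta}{\sqrt{n^2+t}},\qquad\phi(s_0,1)^\top w\ge0.
\]
If $t\le n^2$, this bonus is at least $2$ for large $n$. Then $Q_1^{t+1}(s_0,1)=H$, and action $1$ is selected. If $t>n^2$, then $\psi^\top w\le-nv/4<-3$. The reward and the capped bonus add at most $3$, so $Q_1^{t+1}(s_0,a)<0\le Q_1^{t+1}(s_0,1)$ for all $a\ne1$.
\end{proof}

\section{Useful Technical Results}\label{app:tools}

Order the trajectories $(k,p)$ lexicographically. Given its predecessors, trajectory $(k,p)$ is a fresh run of $\pi^k$. We use two standard facts.
\begin{itemize}
\item \emph{Hoeffding's lemma} \citep{hoeffding}: a centered random variable $Y$ with values in an interval of length $\ell$ satisfies $\E e^Y\le e^{\ell^2/8}$.
\item A product of adapted nonnegative factors, each of conditional mean at most $1$, has mean at most $1$. By Markov's inequality it exceeds $t$ with probability at most $1/t$.
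\end{itemize}

The first lemma contains everything that we need about parallelism. Recall $m_h^k$ and $\rho_h^k$ from~\eqref{eq:weights}.

\begin{lemma}[Weighted sum of uncertainties]\label{lem:growth}
For every $h$ we have $\prod_{k=1}^K\rho_h^k\ge e^{-dL}$. Moreover, with probability at least $1-\delta$,
\[
\sum_{k=1}^K\rho_h^km_h^k\le\frac{3d\iota}{P}\qquad\text{for all }h\in[H].
\]
\end{lemma}

\begin{proof}
Fix $h$ and drop it from the notation. The product equals $1/\det\Lambda^{K+1}$, and AM--GM gives $\det\Lambda^{K+1}\le(\tr\Lambda^{K+1}/d)^d\le e^{dL}$. This is the first claim.

Let $X_{k,p}=\norm{\phi^{k,p}}^2_{(\Lambda^k)^{-1}}\in[0,1]$ and $T_{k,p}=1+X_{k,1}+\dots+X_{k,p}$, with $T_{k,0}=1$. The matrix $M=(\Lambda^k)^{-1/2}(\Lambda^{k+1}-\Lambda^k)(\Lambda^k)^{-1/2}$ is positive semidefinite, so
\begin{equation}\label{eq:trace}
T_{k,p}\le T_{k,P}=1+\tr M\le\det(I+M)=1/\rho^k.
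\end{equation}
Condition on the trajectories before $(k,p)$. Then $T_{k,p-1}$ and $m^k$ are known, and $X_{k,p}$ has mean $m^k$. Since $T_{k,p}\le2T_{k,p-1}$, the ratio $T_{k,p-1}/T_{k,p}=1-X_{k,p}/T_{k,p}$ has conditional mean at most $1-m^k/(2T_{k,p-1})\le\exp(-m^k/(2T_{k,p-1}))$. Therefore
\[
Z=\prod_{k=1}^K\prod_{p=1}^P\frac{T_{k,p-1}}{T_{k,p}}\exp\Bigl(\frac{m^k}{2T_{k,p-1}}\Bigr)
\]
is at most $H/\delta$ with probability at least $1-\delta/H$. The ratios telescope in $p$, so~\eqref{eq:trace} and the first claim give
\[
Z\ge\prod_k\rho^k\exp\bigl(P\rho^km^k/2\bigr)\ge\exp\Bigl(\frac P2\sum_k\rho^km^k-dL\Bigr).
\]
Thus $P\sum_k\rho^km^k\le2dL+2\log(H/\delta)\le3d\iota$. A union bound over $h$ completes the proof.
\end{proof}

Next we bound the regression error. Call a deterministic family of functions $V_\xi:\cS\to[0,H]$, indexed by $\xi\in[-R,R]^{d^2+d}$, \emph{regular} if $\norm{V_\xi-V_{\xi'}}_\infty\le3d\norm{\xi-\xi'}_\infty$.

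\begin{lemma}[Regression error]\label{lem:regression}
Fix $k\in[K+1]$, $h<H$ and a regular family. With probability at least $1-\delta/R^3$, every member $V$ of the family satisfies
\[
\bigl|\phi^\top w_h^k[V]-\Pe_hV\bigr|\le\tfrac72\,dH\sqrt\iota\,\norm{\phi}_{(\Lambda_h^k)^{-1}}.
\]
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_h^k$. Let $(z_i,x_i')$ be the step-$h$ transitions observed before episode $k$, of which there are at most $N$, and let $\phi_i=\phi(z_i)$. For $v\in[-R,R]^d$, define
\[
S_\xi=\frac1H\sum_i\phi_i\bigl(V_\xi(x_i')-\Pe_hV_\xi(z_i)\bigr),\qquad F(v,\xi)=v^\top S_\xi-\tfrac18\norm{v}_\Lambda^2.
\]
Fix $(v,\xi)$. Given $z_i$ and the earlier trajectories, the $i$-th term of $v^\top S_\xi$ is centered and lies in an interval of length $|v^\top\phi_i|$. Since $\norm{v}_\Lambda^2\ge\sum_i(v^\top\phi_i)^2$, Hoeffding's lemma gives $\E e^{F(v,\xi)}\le1$.

Consider the points of the cube $[-R,R]^{d^2+2d}$ whose coordinates are multiples of $\eta=R^{-3}$. There are $(2R^4+1)^{d^2+2d}\le R^{10d^2}$ of them. By Markov's inequality and a union bound, with probability at least $1-\delta/R^3$ we have $F\le(10d^2+3)\iota$ at all of them.

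Rounding to this grid moves $v$ by at most $\sqrt d\,\eta$, and moves $S_\xi$ by at most $6dN\eta/H\le3dN\eta$. Since $\norm{S_\xi}\le N$, $\norm v\le\sqrt d\,R$ and $\Lambda\preceq2NI$, it changes $F$ by at most
\[
\bigl(\sqrt d\,N+3d^{3/2}NR+dNR/2\bigr)\eta\le1,
\]
where we used $dN\le R/2$ and $R\ge4$. Hence $F\le(10d^2+4)\iota\le11d^2\iota$ on the whole cube. Now take $v=4\Lambda^{-1}S_\xi$, which has norm at most $4N\le R$. This gives $2\norm{S_\xi}^2_{\Lambda^{-1}}\le11d^2\iota$ for every $\xi$.

Finally, let $\tilde w$ be the vector of~\eqref{eq:linear} for $V_\xi$. Then $\sum_i\phi_iV_\xi(x_i')=HS_\xi+(\Lambda-I)\tilde w$, so
\[
\phi^\top w_h^k[V_\xi]-\Pe_hV_\xi=\phi^\top\Lambda^{-1}(HS_\xi-\tilde w).
\]
The lemma follows from the Cauchy--Schwarz inequality and $\norm{HS_\xi-\tilde w}_{\Lambda^{-1}}\le\frac52dH\sqrt\iota+H\sqrt d$.
\end{proof}

For $\beta\ge8dH\sqrt\iota$ this error is at most half of the bonus. The other half will pay for the planning error.

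\begin{lemma}[Two-sided Bellman inequality]\label{lem:bellman}
Let $8dH\sqrt\iota\le\beta\le R$. With probability at least $1-\delta$, Algorithm~\ref{alg:rf} satisfies
\begin{equation}\label{eq:bellman}
0\le\min\bigl\{r_h^k+\Pe_hV_{h+1}^k+\tfrac12u_h^k,\;H\bigr\}\le Q_h^k\le r_h^k+\Pe_hV_{h+1}^k+\tfrac32u_h^k
\end{equation}
for all $k\in[K+1]$ and $h\in[H]$, both for the fixed reward and for every linear reward.
\end{lemma}

\begin{proof}
For $h<H$ and $\xi=(w,A)\in\R^d\times\R^{d\times d}$, consider the three families
\[
V_\xi(x)=\max_a\Pi\bigl[\phi^\top w+f+\norm{A\phi}\bigr](x,a),\qquad f\in\bigl\{\min\{\norm{A\phi}/H,1\},\;r_{h+1},\;0\bigr\},
\]
where $r$ is the fixed reward. Each of the three summands is $d$-Lipschitz in $\xi$ for the maximum norm, so the families are regular. Since $3(K+1)H\le R^3$, with probability at least $1-\delta$ the conclusion of Lemma~\ref{lem:regression} holds for all three families and all $(k,h)$.

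On this event, fix $k$ and use downward induction on $h$. The induction hypothesis puts all later values $V_{h+1}^k,V_{h+2}^k,\dots$ in $[0,H]$. By line~4, it then suffices to show that $|\phi^\top w_h^k[V_{h+1}^k]-\Pe_hV_{h+1}^k|\le u_h^k/2$. For $h=H$ the left side is zero. For $h<H$ it suffices that $V_{h+1}^k$ belongs to one of the families.

Take $A=\beta(\Lambda_{h+1}^k)^{-1/2}$ and $w=w_{h+1}^k[V_{h+2}^k]$. Use the first family for exploration and the second for planning with the fixed reward. For planning with a linear reward, use the third and add $\theta_{h+1}$ to $w$. Clipping at $0$ has no effect because $Q_{h+1}^k\ge0$. The parameters lie in the cube, because the entries of $A$ are at most $\beta\le R$ in absolute value and $\norm w\le NH+\sqrt d\le R$.
\end{proof}

If $\beta>R$, the bound in each of our three theorems exceeds the trivial bound ($NH$ for regret and $H$ for suboptimality). We therefore assume $\beta\le R$ from now on.

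\section{Proof of Theorem~\ref{thm:online}}

We have $\hat\theta_h^k=\theta_h-(\Lambda_h^k)^{-1}\theta_h$, so $|\phi^\top\hat\theta_h^k-r_h|\le\sqrt d\,\norm\phi_{(\Lambda_h^k)^{-1}}$. This error and that of Lemma~\ref{lem:regression} add up to at most $u_h^k/2$. Also, the weight vector in~\eqref{eq:polsvi} has norm at most $N(H+1)\le R$ whenever $V_{h+1}^k$ takes values in $[0,H]$. The proof of Lemma~\ref{lem:bellman}, with the family $f=0$, therefore gives~\eqref{eq:bellman} for POLSVI with $r_h^k=r_h$. We work on this event and that of Lemma~\ref{lem:growth}.

By downward induction, the lower bound in~\eqref{eq:bellman} gives $V_h^*\le V_h^k$. Iterating the upper bound along $\pi^k$ and using Jensen's inequality, we get
\[
(V_1^*-V_1^{\pi^k})(s_0)\le\tfrac32\,\E_{\pi^k}\sum_hu_h^k(z_h)\le\tfrac32\,\beta\sum_h\sqrt{m_h^k}.
\]
For $m\in[0,1]$ and $\rho\in(0,1]$ we have $\sqrt m\le\rho\sqrt m+1-\rho\le\sqrt{\rho m}+\log(1/\rho)$. Lemma~\ref{lem:growth} and the Cauchy--Schwarz inequality now give $\sum_k\sqrt{m_h^k}\le\sqrt{3Kd\iota/P}+dL$. Hence $\Regret(K,P)\le\frac32\beta H(\sqrt{3KPd\iota}+PdL)$, and we substitute $\beta=8dH\sqrt\iota$. \qed

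\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We work on the events of Lemmas~\ref{lem:growth} and~\ref{lem:bellman}, which hold together with probability at least $1-2\delta$. Let $r$ be the fixed reward or any linear reward, and let $\epsilon=\SubOpt(\pi;r)$.

\textbf{Every exploration value bounds the planning error.} Fix $k\in[K]$. We claim that
\begin{equation}\label{eq:compare}
V_h^*\le V_h^{K+1}\le V_h^\pi+3V_h^k\qquad\text{for all }h.
\end{equation}
All terms vanish at $h=H+1$. Assume the claim at $h+1$. By~\eqref{eq:bellman}, $Q_h^{K+1}\ge\min\{r_h+\Pe_hV_{h+1}^*,H\}=Q_h^*$, which gives the first inequality. Using $Q_h^{K+1}-Q_h^\pi\le H$, $u_h^{K+1}\le u_h^k$ and both sides of~\eqref{eq:bellman}, we also have
\[
Q_h^{K+1}-Q_h^\pi\le\min\bigl\{\Pe_h(V_{h+1}^{K+1}-V_{h+1}^\pi)+\tfrac32u_h^{K+1},\,H\bigr\}
\le3\min\bigl\{\Pe_hV_{h+1}^k+\tfrac12u_h^k,\,H\bigr\}\le3Q_h^k.
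\]
Evaluating at $(x,\pi_h(x))$ and using $Q_h^k(x,\cdot)\le V_h^k(x)$ gives the second inequality. In particular, $\epsilon\le3V_1^k(s_0)$.

Since $r_h^k\le u_h^k/H\le u_h^k/2$, inequality~\eqref{eq:bellman} gives $Q_h^k\le\Pe_hV_{h+1}^k+2u_h^k$. We iterate this along the greedy policy $\pi^k$ and apply the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:each}
\epsilon\le3V_1^k(s_0)\le6\,\E_{\pi^k}\sum_hu_h^k(z_h)\le6\beta\Bigl(H\sum_hm_h^k\Bigr)^{1/2}.
\end{equation}

\textbf{Averaging over the episodes.} Give episode $k$ the weight $\omega_k=\prod_h\rho_h^k$, so that $\omega_k\le\rho_h^k$ for every $h$. Square~\eqref{eq:each}, multiply by $\omega_k$ and sum over $k$. By the second claim of Lemma~\ref{lem:growth},
\[
\epsilon^2\sum_k\omega_k\le36\beta^2H\sum_h\sum_k\rho_h^km_h^k\le\frac{108\beta^2H^2d\iota}{P}.
\]
By AM--GM and the first claim of that lemma,
\[
\sum_k\omega_k\ge K\Bigl(\prod_k\omega_k\Bigr)^{1/K}\ge Ke^{-dHL/K}.
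\]
Since $\sqrt{108}<11$, these two inequalities give~\eqref{eq:main}.

Now let $\beta=8dH\sqrt\iota$. If $K\ge dHL$, the last factor in~\eqref{eq:main} is at most $\sqrt e$. As $88\sqrt e<146$, the first term of~\eqref{eq:additive} bounds $\epsilon$. If $K<dHL$, then $\epsilon\le H<dH^2L/K$, which is the second term. \qed

\section{Proof of Theorem~\ref{thm:game}}

The map $\val$ is monotone and $1$-Lipschitz for the maximum norm. Hence the four families
\[
V_\xi(x)=\val\Pi\bigl[\phi^\top w+f\pm\norm{A\phi}\bigr](x,\cdot,\cdot),\qquad f\in\{r_{h+1},0\},
\]
are regular. They contain $\Vo_{h+1}$ and $\Vu_{h+1}$, by the parameter bounds in the proof of Lemma~\ref{lem:bellman}. Use them in that proof in place of the two planning families; the union bound still applies because $5(K+1)H\le R^3$. With probability at least $1-\delta$, we obtain~\eqref{eq:bellman} for all $k\le K$, together with
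\begin{align*}
\min\{r_h+\Pe_h\Vo_{h+1},H\}&\le\Qo_h\le r_h+\Pe_h\Vo_{h+1}+\tfrac32u_h^{K+1},\\
\min\{r_h+\Pe_h\Vu_{h+1}-\tfrac32u_h^{K+1},H\}&\le\Qu_h\le\min\{r_h+\Pe_h\Vu_{h+1},H\}.
\end{align*}
Fix $k\in[K]$ and policies $\pi',\nu'$. We show by downward induction that
\[
\Vu_h\le\Vo_h,\qquad\Vo_h-V_h^{\pi,\nu'}\le3V_h^k,\qquad V_h^{\pi',\nu}-\Vu_h\le3V_h^k.
\]
Assume these at $h+1$. The displayed bounds give $\Qu_h\le\Qo_h$, and thus the first inequality. They also show that both $\Qo_h-Q_h^{\pi,\nu'}$ and $Q_h^{\pi',\nu}-\Qu_h$ are at most
\[
\min\{3\Pe_hV_{h+1}^k+\tfrac32u_h^k,\,H\}\le3Q_h^k.
\]
By the choice of $\pi_h$ and $\nu_h$, we have $\Vo_h(x)\le\E_{\pi_h(x),\nu_h'(x)}\Qo_h(x,\cdot,\cdot)$ and $\Vu_h(x)\ge\E_{\pi_h'(x),\nu_h(x)}\Qu_h(x,\cdot,\cdot)$. Averaging over the joint action therefore gives the other two inequalities.

Adding the three inequalities at $h=1$ yields $\SubOpt(\pi,\nu;r)\le6V_1^k(s_0)$ for every $k\in[K]$. Thus~\eqref{eq:each} holds with $\epsilon=\SubOpt(\pi,\nu;r)/2$, and the rest of Appendix~\ref{app:main} applies unchanged on the event of Lemma~\ref{lem:growth}. \qed

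\end{document}
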